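# Learning to Track: Minimax Regret for Bandits with Latent Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In many bandit problems the reward vector is the image of a low-dimensional hidden state that keeps moving. We study actions in $\mathbb R^d$ and a state that follows a stable linear Gaussian system of order $r$ and memory $H$. The whole system, subspace included, is replaced at unknown times that cut the horizon into $K$ segments. Dynamic regret can be linear here even for a known system, so we compete with the *optimal closed-loop policy* that knows every system and every change point.

**(i) Upper bound.** The regret is at most $\mathrm{poly}(d,\log T)\sqrt{HKT}$ when the dynamics have real eigenvalues, and at most $\mathrm{poly}(d,\log T)\,H\sqrt{KT}$ in general. We need no known noise variance, probe coverage, observability or minimum change size. Actions may also drive the state.

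**(ii) Lower bound.** The rate $\sqrt{HKT}$ is optimal.

**(iii) Passive dynamics are no easier.** The exponent of $H$ remains optimal when actions have no effect on the state and only the subspace is unknown.

## 1 Introduction

The tastes of a user or the response of a patient can often be summarized by a few hidden variables that drift at random. Each action then earns a reward and also takes one noisy measurement of those variables. A good policy plans its measurements. To do so it needs the dynamics, which are usually unknown and occasionally change. Khosravi and Huo (2026) model this by $\theta_t=B_kw_t$, where $w_t\in\mathbb R^r$ follows a stable linear system with nondegenerate innovations and $B_k$ is constant on each of $K$ segments.

**Where existing results end.** Their dynamic regret bound is $\widetilde O(r\sqrt T+T^{2/3})$ plus a multiple of the within-segment path length. For a fixed Gaussian system that path length has order $T$.

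This is a defect of the benchmark. Take actions $\pm1$ and a unit-variance Gaussian AR(1) parameter with coefficient $a$. A clairvoyant earns $\sqrt{2/\pi}$ per round, while a causal policy earns at most $|a|\sqrt{2/\pi}$.

The recent sublinear bounds for latent linear dynamics (Choi et al., 2026; Hwang et al., 2026) compete with the best fixed action sequence, which earns zero in this example. Neither benchmark tells us whether an agent can learn to track as well as if it knew the system.

**This work.** We show that it can, and determine the price. There are two obstacles.

- Kalman predictions are nonlinear in the unknown system. Adaptively chosen actions can also hide a covariance error from the likelihood.
- A model that was rejected may become correct after a change.

**Contributions.**

**(i) Learning the optimal policy (Theorem 1).** An optimistic algorithm attains $\sqrt{KT}$ regret against the best informed policy. It occasionally *replays* past actions without reacting to the new rewards, which makes the Kalman predictions nearly linear in the unknowns. One penalty in its index handles change points, without a detector.

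**(ii) Optimality (Theorem 2a).** For real eigenvalues, the dependence on $H$, $K$ and $T$ is tight up to logarithms, already in dimension one.

**(iii) Hardness without control (Theorem 2b).** We construct a passive system of dimension $H^{o(1)}$ in which the choice of a single measurement is worth $H^{1-o(1)}$. Thus $H$ plays the role that the diameter plays in Markov decision processes (Jaksch et al., 2010), although the learner cannot move the state.

To our knowledge, Theorem 1 is the first sublinear bound against the optimal policy in this model, even for $K=1$.

**Related work.** Gornet and Sinopoli (2024) and Trella et al. (2024) learn predictors of latent linear dynamics. Their bounds against a clairvoyant are linear for a fixed system. Maynard-Zhang et al. (2026) separate open-loop, certainty-equivalent and optimal control under bilinear observations for known systems, and leave online learning open. For finite state spaces, the optimal-policy benchmark is studied by Ortner et al. (2012) and Zhou et al. (2021).

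We use several existing ideas:

- optimistic maximum likelihood (Liu et al., 2022);
- the bucketing argument of Russo and Van Roy (2013);
- re-testing at several time scales (Auer et al., 2019; Wei and Luo, 2021);
- balancing forced exploration against a second-order error (Mania et al., 2019);
- the compressibility of non-oscillating impulse responses (Hazan et al., 2017).

Appendix B compares the guarantees.

## 2 Setting and benchmark

**Piecewise latent model.** A system $M=(\mu,A,B,G,\sigma)$ generates
$$
y_t=x_t^\top\theta_t+\varepsilon_t,\qquad \theta_t=\mu+Bw_t,\qquad w_{t+1}=Aw_t+Gx_t+\eta_t .
$$
The state $w_t\in\mathbb R^r$ is hidden. The noises $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and $\eta_t\sim\mathcal N(0,I-AA^\top)$ are independent. The class $\mathfrak M$ consists of the systems with
$$
\|\mu\|\le1,\quad \|B\|\le1,\quad \|A\|^2\le1-1/H,\quad \|G\|\le S/H,\quad 1/T\le\sigma\le1 .
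$$
Its subclass $\mathfrak M_{\rm re}$ requires $A$ to have real eigenvalues. The matrix $A$ need not be diagonalizable.

Any stable dynamics with innovation covariance $\Sigma\succ0$ and stationary covariance $\Sigma_\infty$ take this form after whitening, with $H=\lambda_{\max}(\Sigma^{-1}\Sigma_\infty)$. For $A=aI$ this is $H=1/(1-a^2)$.

Fixed unknown times split the horizon into at most $K$ segments. Segment $k$ is governed by an unknown $M_k$ and begins with a fresh state from $\mathcal N(0,I)$. The learner knows $T$ and the bounds $r\le d$, $H\ge1$, $S\ge\sqrt r$ and $K$. All of $d,H,S,K$ are at most $T$. The dynamics of Khosravi and Huo have $\mu=0$ and $G=0$, so there one can take $S=\sqrt r$.

**Actions and prices.** At round $t$ the learner sees a price function $c_t:\mathcal X_t\to[0,1]$. It plays $x_t\in\mathcal X_t$ and earns $y_t-c_t(x_t)$. Each $\mathcal X_t$ is a finite subset of the unit ball, of arbitrary size. Prices are independent across rounds and independent of the system's randomness. The sets $\mathcal X_t$ and the laws of $c_t$ are known and have a common period $p\le H$.

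This covers fixed action sets. It also covers i.i.d. action sets $\mathcal A_t\subseteq\mathcal X$ with priced probes, by taking $c_t(x)=c\,\mathbf 1\{x\notin\mathcal A_t\}$.

**Benchmark.** Let $\mathrm{OPT}$ be the largest expected total earning of a history-dependent policy that knows all systems and change points. Define
$$
\mathrm{Reg}_T=\mathrm{OPT}-\mathbb E\sum_{t\le T}\bigl(y_t-c_t(x_t)\bigr).
$$

**Beliefs.** The Kalman filter of $M$ keeps a Gaussian belief $\mathsf b=(\hat w,P)$ with $P\preceq I$, starting from $\mathsf b_0=(0,I)$. It predicts $y_t\sim\mathcal N(\hat y_t,\hat\sigma_t^2)$, where
$$
\hat y_t=x_t^\top(\mu+B\hat w_t),\qquad \hat\sigma_t^2=x_t^\top BP_tB^\top x_t+\sigma^2 .
$$
With innovation $e_t=(y_t-\hat y_t)/\hat\sigma_t$ and gain $\kappa_t=P_tB^\top x_t/\hat\sigma_t$, it updates
$$
\hat w_{t+1}=A(\hat w_t+\kappa_te_t)+Gx_t,\qquad P_{t+1}=A(P_t-\kappa_t\kappa_t^\top)A^\top+I-AA^\top .\tag{1}
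$$
If $M$ is the true system, then under any policy $e_t$ is standard normal given the past and $x_t$.

## 3 Algorithm

Put $\iota=\log T$ and let $C_0$ be a large absolute constant. Divide time into $N=\lfloor T/h\rfloor$ *blocks* $I_1,I_2,\dots$ of length $h$, the least multiple of $2p$ with $h\ge4C_0H\iota$.

Let $V_n^M(\mathsf b)$ be the optimal value of $n$ blocks under $M$ from belief $\mathsf b$. Let $J(M)=\lim_n V_n^M(\mathsf b_0)/n$, which exists by Lemma 2.

Partition the class by a grid of mesh $T^{-C_0}$. From each nonempty cell keep a system whose $J$ is within $1/T$ of the supremum over that cell. The resulting set $\mathcal M$ has $\log|\mathcal M|=O(dr\iota)$.

With suitable absolute constants $C$, set $D=Cd^2r\iota^2$ for $\mathfrak M_{\rm re}$ and $D=Cd^2h$ for $\mathfrak M$. Also set
$$
\beta=2\log(T^2|\mathcal M|)+1,\quad U=ChS\sqrt\iota,\quad \Lambda=C\iota U,\quad W=\Bigl\lceil\sqrt{D\beta N/K}\Bigr\rceil,\quad \bar m=\sqrt{N/(KD\beta)} .
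$$

**Algorithm 1 (Replay Optimism).** Run the filter of every $M\in\mathcal M$ on all data from round 1. Repeat the following *batch*.

1. **Select.** Say that $M$ *passes* a run of consecutive batches if its total score on that run is within $\beta$ of the best in $\mathcal M$. For a power of two $m\in[2,\bar m]$, call $(M,m)$ *admissible* if $M$ passes every run that began in the last $Wm$ blocks and ends now. Choose an admissible pair maximizing $J(M)-\Lambda/m$. If there is none, take any $M$ and $m=2$.
2. **Plan.** For $m$ blocks, follow an optimal $m$-block policy for $M$ from its current belief.
3. **Replay.** Draw uniformly one of the $m-1$ adjacent pairs of planned blocks. Play one waiting block of fixed actions, then repeat the actions of the chosen pair.
4. **Score.** Each $M'\in\mathcal M$ scores its predictive log-densities on the planned rounds, plus the joint log-density of the $2h$ replayed observations. The latter is computed with $M'$ started from $\mathsf b_0$ at the waiting block, whose observations are marginalized out.

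**Why replay helps.** The law of the rewards under *fixed* actions has mean and covariance linear in the autocovariances and impulse response of the system. A Kalman prediction is linear in these quantities only to first order. Replay measures the covariance error that controls the remainder. Because the remainder is of second order, one replay per batch suffices.

## 4 Regret guarantees

**Theorem 1 (Regret against the optimal policy).** *Algorithm 1 satisfies*
$$
\mathrm{Reg}_T=\widetilde O\bigl(S\,d^{3/2}r\sqrt{HKT}\bigr)\ \text{ on }\mathfrak M_{\rm re},\qquad
\mathrm{Reg}_T=\widetilde O\bigl(S\,d^{3/2}r^{1/2}H\sqrt{KT}\bigr)\ \text{ on }\mathfrak M .
$$
*Here $\widetilde O$ hides only an absolute constant and a fixed power of $\log T$.*

**Proof sketch.** A belief is worth at most $U$. A batch therefore costs $\Lambda$ to start, plus $U$ times the prediction error of its model in each block. The index penalty $\Lambda/m$ pays for the start. Linearization shows that the errors of length-$m$ batches total $\widetilde O(D\beta m)$ per $Wm$ blocks. Finally, $a$ blocks after a change, the true system is admissible with penalty about $\Lambda W/a$. The main terms sum to $\widetilde O(U(D\beta N/W+KW))$, and $W$ balances them.

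**Corollary (Instance-optimal dynamic regret).** *Suppose $G=0$ in every segment. Let $\mathrm{DynReg}^\star$ be the least expected costed dynamic regret of a policy that knows the systems and change points. On $\mathfrak M_{\rm re}$, Algorithm 1 has expected costed dynamic regret at most*
$$
\mathrm{DynReg}^\star+\widetilde O\bigl((dr)^{3/2}\sqrt{HKT}\bigr).
$$

This follows because the clairvoyant's reward does not depend on the policy when $G=0$. If also $\mu=0$, the first term involves actions only through their prices and $B_k^\top x\in\mathbb R^r$. The ambient dimension then enters only the $\sqrt T$ term.

**Theorem 2 (Lower bounds).** *Let $H\ge2$ be an integer and let all prices be zero.*

*(a) Let $d=r=1$, $\mathcal X_t=\{\pm1\}$, $S=6\sqrt{\log T}$ and $T\ge CKH\log T$. Every learner has $\mathrm{Reg}_T\ge c\sqrt{HKT/\log T}$ on some instance in $\mathfrak M_{\rm re}$.*

*(b) For every $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ with the following property. If $C_\gamma\log T\le H\le T/K$, there are $H$-periodic action sets in dimension $d=r+1\le C_\gamma H^\gamma$ on which every learner has*
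$$
\mathrm{Reg}_T\ge c_\gamma\sqrt{HKT}/\log T
$$
*for some instance. These instances have $\mu=0$, $G=0$, $\sigma=1$, known change points, a known diagonal $A$, and factors $B_k$ with orthonormal columns.*

**Scope of the bounds.** Part (b) excludes every bound of the form $\mathrm{poly}(d,\log T)H^{1/2-\epsilon}\sqrt{KT}$ for passive systems. With $H=T$ and $K=1$, it also excludes every bound $\mathrm{poly}(d)T^{1-\epsilon}$ that is uniform over stable systems.

## 5 Conclusion

A learner can match the optimal tracking policy without knowing the subspace, the dynamics, the noise level or the change points. For non-oscillating dynamics the price is $\sqrt{HKT}$, up to factors polynomial in the dimension and $\log T$. Long memory is costly even in a passive environment, because what the learner knows now determines which measurements are worth taking next.

## Appendix A. Limitations and extensions

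The guarantees are statistical. Algorithm 1 enumerates models and plans exactly, so it is not computationally efficient. The proof uses Gaussian noise throughout.

We do not claim that the powers of $d$ and $r$ are optimal. For complex eigenvalues, the optimal exponent of $H$ is only located in $[1/2,1]$. Theorem 2(b) uses periodic action sets and allows no probes outside them.

Ranks may differ across segments, since $r$ is only an upper bound. If $K$ is unknown, tuning for one segment gives Theorem 1 with $K$ in place of $\sqrt K$, by (9) below.

## Appendix B. Comparison with prior work

| Work | Benchmark | Regret in $T$ | Change points |
|---|---|---|---|
| Khosravi–Huo (2026) | clairvoyant | $T^{2/3}$ plus path length | known or separated |
| Gornet–Sinopoli (2024) | clairvoyant | $T$ | none |
| Choi et al. (2026) | open-loop | $T^{2/3}$ | none |
| Hwang et al. (2026) | open-loop | $\sqrt T$ | none |
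| Theorem 1 | optimal closed-loop | $\sqrt T$ | arbitrary, unknown |

Khosravi–Huo and Hwang et al. allow non-Gaussian noise.

## Appendix C. Proofs

Section C.1 proves three facts about the model. Sections C.2 and C.3 bound the number of badly predicted blocks. Section C.4 proves Theorem 1, and Sections C.5 and C.6 prove Theorem 2.

### C.1 Preliminaries and notation

The absolute constants $C,c$ may change from line to line. From belief $(\hat w,P)$, under any policy, the state after $t$ rounds is
$$
A^t\hat w+(\text{a centered Gaussian with covariance}\preceq I)+(\text{a vector of norm}\le2S).\tag{2}
$$
Hence $\mathrm{Reg}_T\le10ST$ for every policy. This proves Theorem 1 when $\bar m<2$, in which case the algorithm may play arbitrarily. It also covers bounded $T$. We therefore assume that $\bar m\ge2$ and $T$ is large.

For fixed actions and initial belief $\mathsf b_0$, the observations have law $\mathcal N(f_M,\Gamma_M)$, where for $t\ge s$
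$$
(f_M)_t=x_t^\top\mu+\sum_{i<t}x_t^\top BA^{t-i-1}Gx_i,\qquad
(\Gamma_M)_{ts}=x_t^\top BA^{t-s}B^\top x_s+\sigma^2\mathbf 1\{t=s\}.
$$
Both are linear in
$$
\phi(M)=\bigl(\mu,\ \sigma^2,\ (BA^lB^\top,\ BA^lG)_{0\le l<T}\bigr).
$$

Call a quantity *moderate* if it is at most $T^{C'}$ with $C'$ independent of $C_0$. Call it *negligible* if it is $T^{-C_0}$ times a moderate quantity. We take $C_0$ so large that every negligible quantity below is at most $T^{-20}$.

Since $T^{-2}I\preceq\Gamma_M\preceq2TI$, all Cholesky factors, their inverses and all filter coefficients are moderate. They are also Lipschitz in $M$ with moderate constants.

**Lemma 1 (Forgetting).** *Fix $M$ and the actions.*

*(a) Filters started from $P,P'\preceq I$ satisfy $\|P_t-P_t'\|\le He^{-(t-1)/H}$ after $t\ge1$ rounds.*

*(b) Suppose a filter started from $\mathsf b_0$ is restarted from $\mathsf b_0$ at least $h/2$ rounds before $t$. Then $\hat\sigma_t$ and the coefficients of the affine map $y\mapsto\hat y_t$ change negligibly.*

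*Proof.* We use the classical Lyapunov argument (Anderson and Moore, 1979). Given the initial state $w_0$, the filter has mean $\Psi_tw_0+\psi_t(y)$ and covariance $P_t^0$. For any Gaussian prior on $w_0$, it follows that
$$
\hat w_t=\Psi_t\mathbb E[w_0\mid y]+\psi_t(y),\qquad P_t=P_t^0+\Psi_t\mathrm{Cov}(w_0\mid y)\Psi_t^\top .
$$
Here $\Psi_{t+1}=F_t\Psi_t$, where $F_t=A(I-\kappa_tx_t^\top B/\hat\sigma_t)$ is computed from $P_t^0$. By (1) and $I-AA^\top\succeq I/H$,
$$
F_tP_t^0F_t^\top\preceq P^0_{t+1}-I/H\preceq(1-1/H)P^0_{t+1}.
$$
Also $\Psi_1\Psi_1^\top\preceq I\preceq HP_1^0$. Induction gives $\|\Psi_t\|^2\le He^{-(t-1)/H}$. Both claims follow, because $\mathrm{Cov}(w_0\mid y)\preceq I$ and $\mathbb E[w_0\mid y]$ has moderate coefficients. ∎

**Lemma 2 (Value of a belief).** *The limit $J(M)$ exists and $|J(M)|\le5Sh$. For all $n$ and all beliefs $\mathsf b=(\hat w,P)$,*
$$
|V_n^M(\mathsf b)-nJ(M)|\le Ch(S+\|\hat w\|).
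$$

*Proof.* A policy can be written as a rule mapping prices and past innovations to actions. Run the same rule from $\mathsf b$ and from $\mathsf b_0$. The innovations are i.i.d. standard normal in both runs, so we may couple the runs to have the same prices, innovations and actions. Their values then differ by at most $\sum_t\mathbb E\|\hat w_t-\hat w_t'\|$.

By (2), each term is at most $C(S+\|\hat w\|)$. By (1),
$$
\hat w_{t+1}-\hat w'_{t+1}=A\bigl(\hat w_t-\hat w'_t+(\kappa_t-\kappa'_t)e_t\bigr).
$$
Lemma 1(a) gives $\sum_{t\ge h}\|\kappa_t-\kappa_t'\|\le1$. Since $\sum_l\|A\|^l\le2H$, we obtain $|V_n(\mathsf b)-V_n(\mathsf b_0)|\le Ch(S+\|\hat w\|)$.

Dynamic programming and (2) now give $|V_{n+n'}(\mathsf b_0)-V_n(\mathsf b_0)-V_{n'}(\mathsf b_0)|\le ChS$. Fekete's lemma yields the limit and the bound $|V_n(\mathsf b_0)-nJ|\le ChS$. The bound on $|J|$ follows from (2). ∎

**Lemma 3 (Linear dimension).** *Every $\phi(M)$ in the class is negligibly close to one fixed subspace $\mathcal L$ of dimension at most $D$.*

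*Proof.* For $\mathfrak M$, discard the lags $l\ge h$.

For $\mathfrak M_{\rm re}$, let $a_0,\dots,a_{r-1}\in[-1,1]$ be the eigenvalues of $A$. Newton interpolation and the Hermite–Genocchi formula for divided differences give
$$
A^l=\sum_{j<r}\binom lj\,\mathbb E[\xi_j^{\,l-j}]\prod_{i<j}(A-a_iI)\qquad(l\ge r).
$$
Here $\xi_j$ is a uniformly random convex combination of $a_0,\dots,a_j$.

Fix $n\ge2r$ and let $l$ range over $[n,2n)$ with fixed parity. Then $\xi_j^{l-j}$ is zero or has the form $\pm e^{-u(l-j)}$ with $u\ge0$. This function of $l$ is analytic and bounded by 1 on the disc $|l-3n/2|\le n$. Its Taylor polynomial of degree $q$ therefore has error at most $2^{-q}$ on $[n,2n)$.

Thus $A^l$ is within $r(2T)^r2^{-q}$ of a matrix polynomial in $l$ of degree $q+r$. This error is negligible for a suitable $q=O(r\iota)$. There are $O(\iota)$ dyadic intervals and $2r$ initial lags, so the total dimension is $O(d^2r\iota^2)$. ∎

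### C.2 The likelihood test and the linearization

Call a batch *clean* if it is completed inside one segment and begins at least $h$ rounds after that segment starts. Whether a batch is clean is determined when it begins.

Fix a segment, with true system $M_*$, and number the rounds from its start. Form $f_M$ and $\Gamma_M$ from the realized actions. Let $\Gamma_M=L_ML_M^\top$ be the Cholesky factorization, and define
$$
e=L_*^{-1}(y-f_*),\qquad e^M=L_M^{-1}(y-f_M),\qquad \delta=L_*^{-1}(f_M-f_*),
$$
$$
Z=L_*^{-1}L_M-I,\qquad E=L_*^{-1}(\Gamma_M-\Gamma_*)L_*^{-\top}.
$$
The $e_t$ are the true innovations. The matrix $Z$ is lower triangular, and its row $t$ depends only on $x_1,\dots,x_t$. Moreover,
$$
e=\delta+(I+Z)e^M,\qquad E=Z+Z^\top+ZZ^\top .\tag{3}
$$

We use three errors for a planned block $I_j$ of a clean batch. The *prediction error* compares the algorithm's filter for $M$ with the true predictive law:
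$$
\chi_j(M)=\sum_{t\in I_j}\frac{(\hat y_t^M-\hat y^*_t)^2+(\hat\sigma_t^M-\hat\sigma^*_t)^2}{(\hat\sigma^*_t)^2}.
$$
The *linearized error* is
$$
\lambda_j(M)=\sum_{t\in I_j}\bigl(u_t^2+E_{tt}^2/4\bigr),\qquad u_t=\delta_t+\sum_{s<t}E_{ts}e_s .
$$
The *covariance error* is $\rho_j(M)=\|E'\|_F^2$. Here $E'$ and $Z'$ are defined like $E$ and $Z$, but from the principal submatrices of $\Gamma_M$ and $\Gamma_*$ on $I_{j-1}\cup I_j$. Put $\bar\rho_j=\rho_{j-1}+\rho_j$.

Both $\lambda_j$ and $\rho_j$ are positive semidefinite quadratic forms in $\phi(M)-\phi(M_*)$. Their coefficients do not depend on $M$.

**The good event.** Let $\mathcal E$ be the intersection of the following three events. It has probability $1-O(1/T)$.

**(E1)** For all $t$, $|y_t|\le T^2$ and $|e_t|\le C\sqrt\iota$. Gaussian tail bounds and (2) give this event probability at least $1-T^{-2}$.

**(E2)** Treat each planned round as one step, and each whole replay as one step. Let $\ell(M)$ be the score of a step and $\ell^*$ the true conditional log-density of its scored observations. Put
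$$
a(M)=1-\mathbb E\bigl[e^{(\ell(M)-\ell^*)/2}\mid\text{past}\bigr]\ge0 .
$$
For a planned round, the past includes the action. For a replay, it does not include the random choice of pair.

As in Zhang (2006), $\exp\sum[\tfrac12(\ell(M)-\ell^*)+a(M)]$ is a nonnegative supermartingale. Apply Ville's inequality and take a union bound over $M$ and the starting batch. With probability at least $1-1/T$, every $M\in\mathcal M$ and every run of batches satisfy
$$
\sum a(M)\le\tfrac12\sum\bigl(\ell^*-\ell(M)\bigr)+\tfrac12(\beta-1).\tag{4}
$$

**(E3)** Suppose $I_{j-1}\cup I_j$ lies in one segment. Call $j$ *regular for $M$* if, for all $i\le t$ in this union,
$$
\Bigl(\sum_{s=i}^tZ_{si}e_s\Bigr)^2\le C\iota\Bigl(\sum_{s=i}^tZ_{si}^2+T^{-20}\Bigr).
$$
The event is that each $M\in\mathcal M$ has at most $2\lceil\beta\rceil$ irregular blocks, and that in each clean batch every planned block after the first is regular for the selected model.

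To bound its failure probability, we use the scalar case of Abbasi-Yadkori et al. (2011, Theorem 1). For predictable $z_s$, $v_t=\sum_{s\le t}z_s^2$ and $\tau>0$, with probability at least $1-\alpha$,
$$
\Bigl(\sum_{s\le t}z_se_s\Bigr)^2\le(\tau+v_t)\log\frac{1+v_t/\tau}{\alpha^2}\quad\text{for all }t .
$$
So, given the history before $I_{j-1}$, block $j$ is irregular for a given $M$ with probability at most $T^{-3}$. This handles the selected models. It also shows that $\lceil\beta\rceil$ irregular blocks of equal parity occur with probability at most $T^{-2\beta}$. A union bound over $\mathcal M$ handles the rest.

**Lemma 4 (Likelihood test).** *On $\mathcal E$, consider any run of clean batches in one segment. The grid representative $\widetilde M_*$ of $M_*$ passes it. Every $M$ that passes it satisfies*
$$
\sum_{\text{batches}}\Bigl[\sum_j\bigl(1\wedge\chi_j(M)\bigr)+\frac1m\sum_{j}{}'\bigl(1\wedge\rho_j(M)\bigr)\Bigr]\le C\beta .
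$$
*Here $j$ ranges over the $m$ planned blocks of the batch, and the primed sum omits the first.*

*Proof.* We have $|\sum(\ell(\widetilde M_*)-\ell^*)|\le1$. For planned rounds this follows from (E1), the grid mesh and Lemma 1(b). For a replay, the belief at the waiting block affects the scored observations only through $A^l$ with $l\ge h$, which is negligible.

Since $a\ge0$, (4) shows that $\widetilde M_*$ passes. It also shows that $\sum a(M)\le\beta$ for every passing $M$.

Let $E_0$ have eigenvalues $z_i$. The Hellinger affinity of $\mathcal N(0,I)$ and $\mathcal N(\delta_0,I+E_0)$ equals
$$
\prod_i\Bigl(\frac{2\sqrt{1+z_i}}{2+z_i}\Bigr)^{1/2}e^{-\delta_0^\top(2I+E_0)^{-1}\delta_0/4}
\le1-c\min\{1,\|\delta_0\|^2+\|E_0\|_F^2\}.
$$
Applied to the planned rounds, this gives the $\chi_j$ terms.

In a replay of $I_{j-1}\cup I_j$, the actions are fixed in advance. The two covariances are those defining $\rho_j$, up to a negligible error. Averaging over the chosen pair gives the $\rho_j$ terms. ∎

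**Lemma 5 (Linearization under adaptive actions).** *Assume (E1). Let $j$ be the third or a later planned block of a clean batch. If $j$ is regular for $M$ and $\bar\rho_j(M)\le1/8$, then the errors of $M$ satisfy*
$$
\bigl(\sqrt{\chi_j}-\sqrt{\lambda_j}\bigr)^2\le C\iota\,\bar\rho_j\,(\chi_{j-1}+\chi_j+\bar\rho_j)+T^{-10}.
$$

*Proof.* **Step 1: the rows of $Z$ are small.** Put $\zeta_j=\sum_{t\in I_j}\sum_iZ_{ti}^2$. Freeze the actions and regard $e_t$ and $e_t^M$ as affine functions of $y\sim\mathcal N(f_M,\Gamma_M)$. By (3),
$$
\sum_iZ_{ti}^2=\mathrm{Var}(e_t-e_t^M).
$$
The same identity holds for $Z'$, with both filters restarted at the beginning of $I_{j-1}$. Lemma 1(b) therefore gives $\zeta_j\le\|Z'\|_F^2$, up to a negligible error.

Next, $\operatorname{tr}E'=2\operatorname{tr}Z'+\|Z'\|_F^2$ and $\log\det(I+E')=2\sum_t\log(1+Z'_{tt})\le2\operatorname{tr}Z'$. Since $\|E'\|\le1/2$,
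$$
\|Z'\|_F^2\le\operatorname{tr}E'-\log\det(I+E')\le\rho_j .
$$
The same argument applies to block $j-1$. Hence $\zeta_{j-1}+\zeta_j\le\bar\rho_j$ up to a negligible error, and $|Z_{ii}|\le1/2$ on both blocks.

**Step 2: the rows of $Z$ are local.** Under the same frozen law, $Z_{ti}=\mathrm{Cov}(e_t,e_i^M)$ for $i<t$. Suppose $t-i>h$. Up to negligible coefficients, $e_t$ depends only on $y_{t-h/2},\dots,y_t$. The entries of $\Gamma_M$ at lag at least $h/2$ are negligible. Thus $Z_{ti}$ is negligible.

**Step 3: an exact identity.** Return to the realized data, and put $\hat u_t=\delta_t+\sum_{i<t}Z_{ti}e_i^M$. By (3), $e_t=\hat u_t+(1+Z_{tt})e_t^M$. So $M$, started with the segment, predicts $e_t\sim\mathcal N(\hat u_t,(1+Z_{tt})^2)$. By Lemma 1(b), up to a negligible error,
$$
\chi_j=\sum_{t\in I_j}(\hat u_t^2+Z_{tt}^2),
$$
and likewise for $\chi_{j-1}$. Expanding $E$ by (3) gives
$$
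u_t-\hat u_t=\sum_{i<t}Z_{ti}\Bigl[(e_i-e_i^M)+\sum_{s=i}^{t-1}Z_{si}e_s\Bigr],\qquad
\frac{E_{tt}}2-Z_{tt}=\frac12\sum_iZ_{ti}^2 .
$$
By Step 2, only $i\in I_{j-1}\cup I_j$ matter in the first identity. For these $i$,
$$
e_i-e_i^M=\frac{\hat u_i+Z_{ii}e_i}{1+Z_{ii}},
$$
and the squares of these terms sum to at most $C\iota(\chi_{j-1}+\chi_j)$, up to a negligible error. By regularity, the squares of the inner sums total at most $C\iota(\zeta_{j-1}+\zeta_j+T^{-19})$. Cauchy–Schwarz and Step 1 now yield
$$
\sum_{t\in I_j}\Bigl[(u_t-\hat u_t)^2+(E_{tt}/2-Z_{tt})^2\Bigr]\le C\iota\bar\rho_j(\chi_{j-1}+\chi_j+\bar\rho_j)+T^{-11}.
$$
The reverse triangle inequality finishes the proof. ∎

### C.3 Counting badly predicted blocks

For each batch length $m$, cut every segment into intervals of $Wm$ blocks. A *group* consists of the clean batches of length $m$ that begin in one such interval.

Let $n_0=\lceil C\iota\rceil$. A planned block is *$\epsilon$-bad* if it comes after the first $n_0$ blocks of its batch and $\chi_j>\epsilon^2$ for the selected model.

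**Lemma 6.** *On $\mathcal E$, for every $\epsilon\in[1/m,1/2]$, a group contains at most $C\iota^3D\beta m/\epsilon$ blocks that are $\epsilon$-bad.*

*Proof.* Let $i,j$ range over the planned blocks of the group that are third or later in their batches. Define the quadratic form
$$
Q_i=\lambda_i/\epsilon^2+\iota\bar\rho_i/\epsilon .
$$
Let $v_j$ be the projection onto $\mathcal L$ of $\phi(M)-\phi(M_*)$, where $M$ is the model selected for block $j$. The forms and vectors are moderate. By Lemma 3, $Q_i(v_j)$ differs negligibly from the value of $Q_i$ at $M$.

**Step 1: the selected model fits earlier blocks.** Suppose $i$ belongs to an earlier batch than $j$ and is regular for $M$. Then, with all errors evaluated at $M$,
$$
1\wedge Q_i(v_j)\le C\,\frac{(1\wedge\chi_{i-1})+(1\wedge\chi_i)}{\epsilon^2}+C\iota\,\frac{1\wedge\bar\rho_i}{\epsilon}+T^{-5}.
$$
This is trivial if $\iota\bar\rho_i>\epsilon/8$, and follows from Lemma 5 otherwise.

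The run from the group's first batch up to the current batch is clean and began in the last $Wm$ blocks. If the selected pair is admissible, Lemma 4 applies to this run. We may assume that it is, since otherwise $m=2<n_0$ and the group has no bad blocks.

Irregular blocks contribute at most $2\lceil\beta\rceil$, and the current batch contributes at most $m$. Using $1/\epsilon\le m$, we get
$$
\sum_{i<j}1\wedge Q_i(v_j)\le\Theta:=C\iota\beta m/\epsilon .\tag{5}
$$

**Step 2: few blocks have large $Q_j(v_j)$.** Fix a small constant $c_1$. Place the blocks with $Q_j(v_j)\ge c_1$, in order, into $\lfloor\Theta\rfloor+1$ buckets. By (5), block $j$ can always go into a bucket whose current members satisfy $\sum_iQ_i(v_j)<1$.

Associate with each bucket the form $T^{-C}\|\cdot\|^2+\sum_iQ_i$ on $\mathcal L$. For large enough $C$, its value at $v_j$ before the insertion is at most 2. Inserting $j$ therefore multiplies its determinant by at least $1+c_1/2$. The determinant stays between $T^{-CD}$ and $T^{CD}$. So the buckets hold at most $C\Theta D\iota$ blocks in total.

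**Step 3: every bad block closely follows one of these.** If $Q_j(v_j)<c_1$ and $c_1$ is small enough, Lemma 5 and (E3) give
$$
\chi_j\le\tfrac12\chi_{j-1}+\tfrac14\epsilon^2
$$
for the selected model. All the $\chi_j$ are moderate. After $n_0-2$ consecutive such blocks of a batch, we therefore have $\chi_j\le\epsilon^2$. The number of $\epsilon$-bad blocks is thus at most $Cn_0\Theta D\iota$. ∎

### C.4 Proof of Theorem 1

Consider a planned block $j$ of a clean batch, and condition on the history at its start. Let $\mathrm{TV}_j$ be the total variation distance between the true law of the block and its law under the selected model from its current belief.

**Lemma 7.** *With $\epsilon$ ranging over the powers of two in $[1/m,1/2]$,*
$$
\mathrm{TV}_j\le\frac Cm+C\sum_\epsilon\epsilon\,\Pr(\chi_j>\epsilon^2\mid\text{history}).
$$

*Proof.* We apply a standard stopping argument (Jacod and Shiryaev, 2003, Chapter V) at every scale. Each summand of $\chi_j$ is determined before the corresponding $y_t$ is drawn. Let $t_\epsilon$ be the first round at which the running sum exceeds $\epsilon^2$. Let $\mathbb P_\epsilon$ draw observations from the true predictions before $t_\epsilon$, and from the model's predictions from then on.

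If a summand is at most $1/4$, the one-step Kullback–Leibler divergence is at most $C$ times that summand. Pinsker's inequality therefore puts $\mathbb P_{1/m}$ within $C/m$ of the model's law.

For $\epsilon\le1/4$, the laws $\mathbb P_\epsilon$ and $\mathbb P_{2\epsilon}$ both agree with the truth before $t_\epsilon$. Given that this time is reached, their divergence is at most $C\epsilon^2$. Their distance is thus at most $C\epsilon\Pr(\chi_j>\epsilon^2)$.

Finally, $\mathbb P_{1/2}$ is within $\Pr(\chi_j>1/4)$ of the truth. Add these bounds. ∎

**Reduction to blocks.** Let $Y_j$ be the earning of block $j$, and let $[\,\cdot\,]$ denote clipping to $[-U,U]$. Let $J_j^*$ be the value of $J$ for the system active at the start of block $j$.

Apply Lemma 2 to the complete blocks of each segment, and (2) to the remaining rounds. By (2), clipping changes each $\mathbb EY_j$ by at most $1/T$. Hence
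$$
\mathrm{Reg}_T\le CKU+\mathbb E\sum_{j\le N}\bigl(J_j^*-[Y_j]\bigr).\tag{6}
$$
Batches that are not clean occupy at most $CK\bar m$ blocks, and each such block contributes at most $2U$.

**One clean batch.** Let $(M,m)$ be the selected pair, and let $\mathsf b_j$ be the belief of $M$ at the start of block $j$. Put
$$
\Phi_j=\bigl[V_n^M(\mathsf b_j)-nJ(M)\bigr],
$$
where $n$ is the number of planned blocks that remain. Call a belief *tame* if $\|\hat w\|\le CS\sqrt\iota$. The constant in $U$ is chosen large enough that, by Lemma 2, $\Phi_j$ is not clipped at tame beliefs.

Run one block under $M$ from a moderate belief. The next belief mean is a conditional expectation of (2), in which $A^h\hat w$ is negligible. By Jensen's inequality, its norm has a sub-Gaussian tail at scale $CS$. So the next belief is tame with probability at least $1-T^{-3}$.

If $\mathsf b_j$ is tame, these tail bounds and the Bellman equation give
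$$
\mathbb E_M\bigl([Y_j]+\Phi_{j+1}-\Phi_j\bigr)\ge J(M)-1/T .
$$
Passing to the true law, for any $\mathsf b_j$,
$$
\mathbb E\bigl([Y_j]+\Phi_{j+1}-\Phi_j\mid\text{history}\bigr)\ge J(M)-1/T-4U\,\mathrm{TV}_j-4U\,\mathbf 1\{\mathsf b_j\text{ not tame}\}.
$$
Unless (E1) has already failed, $\mathsf b_{j+1}$ is not tame with conditional probability at most $\mathrm{TV}_j+T^{-3}$.

Now telescope over the batch. Use $\mathrm{TV}_j\le1$ on the first $n_0$ blocks and Lemma 7 on the others, and charge $6U$ for the replay. With the constant in $\Lambda=C\iota U$ large enough, the batch contributes to (6) at most the expectation of
$$
m\bigl(J(M_*)-J(M)\bigr)+\Lambda+CU\sum_\epsilon\epsilon\cdot\#\{\epsilon\text{-bad blocks of the batch}\}.\tag{7}
$$
All failures of $\mathcal E$ together cost $O(\Lambda)$ in expectation. We work on $\mathcal E$ from now on.

**Optimism.** Let $a$ count the blocks before the batch that begin at least $h$ rounds after the start of its segment.

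If $a\ge2W$, let $m_*$ be the largest allowed batch length with $Wm_*\le a$. Then $m_*\ge\frac12\min\{\bar m,a/W\}$. By Lemma 4, the pair $(\widetilde M_*,m_*)$ is admissible. Therefore
$$
J(M)-\Lambda/m\ge J(M_*)-1/T-\Lambda/m_* .
$$
If $a<2W$, use $|J|\le U$ instead. In both cases,
$$
m\bigl(J(M_*)-J(M)\bigr)+\Lambda\le Cm\Lambda\bigl(\min\{1,W/a\}+1/\bar m\bigr).\tag{8}
$$
Since $m\le W$, the factor $\min\{1,W/a\}$ changes by at most a factor of two over the planned blocks of a batch. The terms (8) therefore sum to at most $C\Lambda(KW\iota+N/\bar m)$.

**Sum over groups.** There are at most $N/(Wm)+K$ groups of length $m$. By Lemma 6, each contributes at most $CU\iota^4D\beta m$ through the last term of (7). Summing over $m$,
$$
\mathrm{Reg}_T\le C\iota^5U\Bigl(KW+\frac N{\bar m}+\frac{D\beta N}W+KD\beta\bar m\Bigr).\tag{9}
$$
Each of the four terms in parentheses is $O(\sqrt{D\beta KN})$. Thus $\mathrm{Reg}_T=\widetilde O(S\sqrt{D\,dr\,HKT})$. Substituting the two values of $D$ proves the theorem. ∎

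### C.5 Proof of Theorem 2(a)

Notation in this section and the next is local. Give each of $K$ segments an independent uniform sign $\omega$, and consider a segment of length $\ell\ge\lfloor T/K\rfloor$. Take
$$
A=a=1-1/H,\quad B=1/S,\quad G=S/H,\quad \sigma=1,\quad \mu=\omega\Delta,\quad \Delta=\frac{\sqrt{H/\ell}}{4S}.
$$
Then $\theta_t=\omega\Delta+v_t+z_t/S$. Here $z$ is a stationary unit-variance AR(1) process, $v_1=0$, and $v_{t+1}=v_t+(x_t-v_t)/H$.

Summing the identity $\mathbb Ev_{t+1}z_{t+1}=a\,\mathbb Ev_tz_t+(a/H)\,\mathbb E(x_t-v_t)z_t$ gives
$$
\sum_t\mathbb Ex_tz_t\le2\sum_t\mathbb E|x_t-v_t||z_t|+H .
$$
Also $x_tv_t=1-|x_t-v_t|$, and $2\ell\,\mathbb E(2|z_t|/S-1)_+\le1$. So every policy earns at most $\ell+H+\Delta\sum_t\mathbb E\,\omega x_t$. The constant action $\omega$ earns at least $\ell-H+\Delta\ell$.

The learner's data can be generated from the path $(\omega\Delta+z_t/S)_t$ and independent noise. The two laws of this path have divergence at most $2\Delta^2S^2(1+\ell/H)\le1/4$. Pinsker's inequality gives $\mathbb E\,\omega x_t\le1/2$.

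The regret on the segment is therefore at least $\Delta\ell/2-2H\ge\sqrt{H\ell}/(16S)$. Summing over segments proves the claim. ∎

### C.6 Proof of Theorem 2(b)

We build a cascade. Knowing a slow variable tells the learner which faster variables to measure, and those tell it which still faster ones to measure. Fix $q\ge2$ with $1/(q-1)\le\gamma$. Constants in this section may depend on $q$.

**The path game.** Let $z_0\sim\mathcal N(s,1)$ and $z_j^\pm\sim\mathcal N(0,1)$, for $1\le j\le q$, be independent. For $j=1,\dots,q$ in turn:

1. The player chooses a sign $b_j$ and reads $z_j^{b_j}$ with standard Gaussian noise.
2. The variables of level $j-1$ are then revealed.

Finally the player chooses signs $a_0,\dots,a_q$ and earns
$$
\alpha_0a_0z_0+\sum_{j=1}^q\alpha_ja_jz_j^{a_{j-1}} .
$$
Let $v(s)$ be the value of the game when $b_1=+$ is forced.

**Lemma 8.** *There are weights with $\sum_j\alpha_j^2=1$ and a number $s_0>0$ such that $v(-2s_0)<v(-s_0)$.*

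*Proof.* Consider the game on levels $j,\dots,q$, with $b_j=+$ and payoff $ua_{j-1}+\sum_{i\ge j}\alpha_ia_iz_i^{a_{i-1}}$ for a known $u$. Let $\Omega_j(u)$ be its value. By symmetry, choosing $b_j=-$ gives the value $\Omega_j(-u)$.

The function $\Omega_j(u)-|u|$ is bounded. As $u\to\pm\infty$, it tends to the value $\Omega_j^\pm$ of the game with $a_{j-1}=\pm$ frozen and the $u$ term removed. Indeed, the freedom to take $a_{j-1}\ne\operatorname{sign}u$ is worth at most $2\mathbb E(\Xi-|u|)_+$, where $\Xi=\sum_{i\ge j}\alpha_i(|z_i^+|+|z_i^-|)$.

We choose the weights backwards so that $\Omega_j^+>\Omega_j^-$. With $\alpha_q=1$ we have $\Omega_q^+>0=\Omega_q^-$.

For $j<q$, once $a_{j-1}$ is frozen only $z=z_j^{a_{j-1}}$ matters at level $j$.

- If $a_{j-1}=-$, the player must choose $b_{j+1}$ with no information on $z$. Hence $\Omega_j^-=\mathbb E\,\Omega_{j+1}(\alpha_jz)$.
- If $a_{j-1}=+$, the player can let $b_{j+1}$ be the sign of its reading. Then $\Pr(b_{j+1}z>0)=3/4$ and $\Omega_j^+\ge\mathbb E\,\Omega_{j+1}(\alpha_jb_{j+1}z)$.

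By dominated convergence,
$$
\liminf_{\alpha_j\to\infty}(\Omega_j^+-\Omega_j^-)\ge\tfrac14(\Omega_{j+1}^+-\Omega_{j+1}^-)>0 .
$$
So a large $\alpha_j$ continues the induction.

Finally, $v(s)=\mathbb E\,\Omega_1(\alpha_0(s+z))$ with $z$ standard normal. This function is smooth, and
$$
v'(0)=\mathbb E\,z\,\Omega_1(\alpha_0z)\longrightarrow(\Omega_1^+-\Omega_1^-)/\sqrt{2\pi}>0\qquad(\alpha_0\to\infty).
$$
Choose $\alpha_0$ large and $s_0$ small, and rescale the weights. ∎

**The action sets.** Take a tree whose root has one child, and whose nodes at levels $1,\dots,q-1$ have $g\ge2$ children each. It has $n=g^{q-1}$ leaves.

We call the coordinates of $w_t$ *registers*. The root uses one register, and every other node $u$ uses two, labelled $(u,\pm)$. The action space has a basis vector $\mathbf e$ for each register and one more, $\mathbf e_{\rm hint}$. A round is *forced* if it offers a single action.

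A *visit* to an internal node has three stages.

1. For each child $u$ there is a *reading round*, with actions $\{\mathbf e_{u,+},\mathbf e_{u,-}\}$.
2. Each register of the node itself is observed in $g$ forced *reveal rounds*.
3. The children are visited in order.

A visit to a leaf with path $u_1,\dots,u_q$ is one *pay round*. Its actions are
$$
\alpha_0a_0\mathbf e_{\rm root}+\sum_{j=1}^q\alpha_ja_j\mathbf e_{u_j,a_{j-1}},\qquad a\in\{\pm1\}^{q+1}.
$$
A visit at level $j\ge1$ lasts between $g^{q-j}$ and $7g^{q-j}$ rounds.

An *episode* lasts $H$ rounds. It begins with the forced action $\mathbf e_{\rm hint}$ and a visit to the root, which together take at most $10n$ rounds. The remaining rounds force the action $0$.

**The systems.** Registers are independent stationary unit-variance AR(1) processes. Let $\nu$ be a large integer.

At each level $j\ge2$ there are $\nu$ banks of $2g$ registers, assigned cyclically to the successive sibling families. Their coefficient is $\exp(-1/(\sqrt\nu\,g^{q-j+1}))$. Levels 0 and 1 use the coefficient $\exp(-1/(\sqrt\nu\,n))$. Thus $r\le3+2qg\nu$.

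The correlation of a register within one use is at least $e^{-10/\sqrt\nu}$. Between successive uses in an episode it is at most $e^{-(\nu-1)/\sqrt\nu}$.

For $\omega=\pm1$, the factor $B_\omega$ sends the root register to $\sqrt{1-\Delta^2}\,\mathbf e_{\rm root}+\omega\Delta\,\mathbf e_{\rm hint}$. It sends every other register to its own basis vector. Given the hint observation $Y$, the root register has law
$$
\mathcal N\bigl(s,\ 1/(1+\Delta^2)\bigr),\qquad s=\omega\Delta Y/(1+\Delta^2).
$$
Let $F_b(s)$ be the optimal expected reward of the unforced rounds of an episode, given this law and given that the first reading uses copy $b$. The other registers start in their stationary law.

**Lemma 9.** *There are constants $c,\nu,g_0,\Delta_0>0$ such that, for $g\ge g_0$ and $\Delta\le\Delta_0$,*
$$
F_{\operatorname{sign}s}(s)-F_{-\operatorname{sign}s}(s)\ge cn|s|\qquad\text{whenever }0<|s|\le s_0 .
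$$

*Proof.* We first show that $F_+(s)/n\to v(s)$ for each fixed $s$, as $\nu,g\to\infty$ and $\Delta\to0$.

There are $O(n)$ reading rounds. Each has expected reward $o(1)$ under any policy, because its registers have not been observed since their previous use. It therefore suffices to treat the pay rounds, uniformly over leaves.

*Upper bound.* Fix a policy and a leaf. Consider a non-root register on the path to that leaf. Write its value at the node's reading round as $\xi+\tau z_j^\pm$. Here $\xi$ is its conditional mean given its trajectory up to the end of its previous use, and $z_j^\pm$ is an independent standard normal. We have $\tau\le1$, $\tau\to1$ and $\mathbb E\xi^2\to0$. Similarly, write the root at the hint round as $s+(z_0-s)/\sqrt{1+\Delta^2}$.

A player of the path game can sample all the remaining randomness itself. It converts a reading $z+\varepsilon$ into $\xi+\tau(z+\varepsilon)+\sqrt{1-\tau^2}\,\varepsilon'$, with fresh standard noise $\varepsilon'$. No other observation involves $z_j^\pm$ before the reveal rounds of that node, and these come after the reading at level $j+1$. The leaf's registers are not observed again before its pay round.

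So the player can simulate the policy up to the pay round and copy its action. The two payoffs differ by $o(1)$ in $L^1$. The policy thus earns at most $v(s)+o(1)$ at this leaf.

*Lower bound.* Run one optimal strategy of the path game along every path, using the averages of the reveal rounds as the revealed values. This is consistent across leaves, since the decision at a node uses only its ancestors.

Fix a path. Form a Gaussian vector from the potential readings of both copies at each level, the reveal averages, and the leaf's two register values at its pay round. Its mean and covariance converge to those of the corresponding nondegenerate vector in the path game. Its law therefore converges in total variation.

The reveal averages differ from the register values at the pay round by $o(1)$ in $L^2$. The payoffs have bounded second moments. So the leaf earns $v(s)-o(1)$.

*Convexity.* The parameter $s$ adds a known deterministic shift to the root, which a policy can subtract from its observations. Hence $F_+$ is a supremum of affine functions of $s$, and is convex.

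By Lemma 8 and the limit just proved, $F_+(-s_0)-F_+(-2s_0)\ge cns_0$ for suitable $c,\nu,g_0,\Delta_0$. Every slope of $F_+$ to the right of $-s_0$ is then at least $cn$.

Flipping the root and swapping the two level-1 registers shows that $F_-(s)=F_+(-s)$. The claim follows. ∎

**Conclusion of the proof.** Fix $\nu$ as in Lemma 9. Let $g$ be the largest integer with $C\sqrt\nu\,g^{q-1}\log T\le H$. For large $C_\gamma$ we have $g\ge g_0$, $n\ge cH/\log T$ and $d\le C_\gamma H^\gamma$.

Each episode ends with at least $H/2$ idle rounds, across which every register has correlation at most $T^{-C/2}$. The latent values in the active rounds are therefore within total variation $T^{-10}$ of a process with independent episodes. Passing to that process changes every policy's value by $O(1/T)$.

Use $K$ segments of $R=\lfloor T/(KH)\rfloor$ episodes each, with independent uniform signs $\omega$. Leftover rounds join the last segment and add nonnegative regret. Shrink $\Delta_0$ so that $\Delta_0\le\min\{1/8,s_0/2\}$, and set $\Delta=\Delta_0/\sqrt R$.

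Given the latent path, only the hint rounds depend on $\omega$, and each contributes expected divergence $2\Delta^2$. By Pinsker's inequality, the two laws of a segment's data are within total variation $\Delta\sqrt R\le1/8$.

In each episode, $\Pr(1\le|Y|\le2)\ge1/4$. Averaged over $\omega$, the event
$$
\{1\le|Y|\le2\ \text{ and the first reading }b\ne\omega\operatorname{sign}Y\}
$$
therefore has probability at least $1/16$.

Forced rounds earn the same under all policies. In the other rounds, the informed policy earns $\max_{b'}F_{b'}(s)$ and the learner earns at most $F_b(s)$. On the displayed event, Lemma 9 makes the difference at least $cn\Delta/2$. Summing over episodes,
$$
\mathrm{Reg}_T\ge c\,KR\,n\Delta-O(1/T)\ge c_\gamma\sqrt{HKT}/\log T
$$
for some choice of signs. ∎
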